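# Fixed-Minibatch Proximal Iteration: Solving Matrix Games with the Optimal Batch-Sample Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for zero-sum games and maximum-margin classification access the data in two ways. *Batch queries* multiply the whole matrix by a vector, and *sample queries* read one row or column. With $B$ batch queries and $s\ge B$ sample queries, the best known error is $\tilde O(\min\{(Bs)^{-1/2},B^{-3/2}\})$. For finite-sum minimization, such trade-offs can be improved by reusing one minibatch throughout. Existing reuse techniques do not cover sampling from a player's mixed strategy, because that distribution moves with the iterates.

We propose a fixed-minibatch proximal (FMP) method that removes this obstacle and attains error $\tilde O(1/(B\sqrt s))$ on both problems. We also prove a matching lower bound for all randomized algorithms, even those that choose rows and columns adaptively. Together these results determine the trade-off up to logarithmic factors: error $\epsilon$ is attainable precisely when $(B+1)^2(B+s+1)\gtrsim\epsilon^{-2}$.

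**Table 1.** Query complexity for problem (1), omitting logarithmic factors. The parameter $\alpha$ ranges over $[\epsilon,1]$. The last column gives the total cost when a sample query costs $1$ and a batch query costs $\epsilon^{-2/3}$.

| Method | Batch | Sample | Error for $s\ge B\ge1$ | Total cost |
|---|---|---|---|---|
| Mirror prox [14] | $1/\epsilon$ | $0$ | $1/B$ | $\epsilon^{-5/3}$ |
| Stochastic mirror descent [5, 7] | $0$ | $\epsilon^{-2}$ | $1/\sqrt s$ | $\epsilon^{-2}$ |
| Variance reduction [4] | $\alpha/\epsilon$ | $1/(\alpha\epsilon)$ | $1/\sqrt{Bs}$ | $\epsilon^{-4/3}$ |
| Karmarkar et al. [10] | $\epsilon^{-2/3}$ | $0$ | $B^{-3/2}$ | $\epsilon^{-4/3}$ |
| **FMP (Theorems 1, 2)** | $\alpha/\epsilon$ | $1/\alpha^2$ | $1/(B\sqrt s)$ | $\epsilon^{-10/9}$ |
| **Lower bound (Theorem 3)** | | | $1/(B\sqrt s)$ | $\epsilon^{-10/9}$ |

## 1 Introduction

This paper studies the bilinear saddle-point problem
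$$\min_{x\in\mathcal X}\ \max_{y\in\Delta_m}\ y^\top Ax,\qquad A\in\mathbb R^{m\times n},\tag{1}$$
where $\Delta_m$ is the probability simplex. There are two standard settings.

- In the *zero-sum game*, $\mathcal X=\Delta_n$ and $|A_{ij}|\le1$. This includes margin maximization in boosting.
- In the *margin problem*, $\mathcal X$ is the Euclidean unit ball and each row of $A$ has Euclidean norm at most one. This is the hard-margin support vector machine.

A pair $(x,y)$ is an *$\epsilon$-solution* if
$$\operatorname{gap}(x,y):=\max_{y'}y'^\top Ax-\min_{x'}y^\top Ax'\le\epsilon.$$

**Motivation.** A product with the whole matrix and a look at one example or feature can have very different prices, and a stored example can be reused without another query. Jin et al. [8] therefore proposed counting the two kinds of access separately. They improved the known trade-offs for several problems by reusing samples across proximal subproblems.

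Their framework reuses only *oblivious* samples, whose distribution does not depend on the subproblem. In problem (1), rows are sampled according to the current strategy $y$. Consequently they reuse only part of the samples for the margin problem, and their results do not cover zero-sum games. This leaves open whether iterate-dependent samples can be reused, and what the optimal trade-off is.

Our starting point is the HSDMPG method of Zhou and Yuan [18] for regularized risk minimization. It draws one minibatch of size $s$ and builds every Bregman proximal subproblem from it. Only the first-order term is corrected using further data, and the proximal weight is of order $s^{-1/2}$. We carry this design over to games.

A uniform minibatch would miss the rows on which $y$ concentrates. We therefore fix the *random thresholds* that define the minibatch, and read a row only when its weight crosses a threshold. The number of rows ever read is then governed by the envelope $\sum_i\max_t y_{t,i}$ of the trajectory. We show that this envelope can be kept polylogarithmic.

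**Overview of our contribution.** Table 1 compares our results with earlier ones.

- For every $\alpha\in[\epsilon,1]$, FMP finds an $\epsilon$-solution of either problem with $\tilde O(\alpha/\epsilon)$ batch queries and $\tilde O(1/\alpha^2)$ sample queries. Up to logarithms, the whole run uses as many samples as one subproblem of the method in [4].
- No randomized algorithm improves on this curve, except by logarithmic factors or by using batch queries to read rows and columns. The hard instance has dimension $\tilde O(B+s)$, so the bound holds even when the algorithm reads a $1/\log$ fraction of the matrix.

These are bounds on queries. We do not claim a better worst-case arithmetic running time.

## 2 Related Work

**Fixed minibatches and sample reuse.** Proximal subproblems built from a fixed subsample and a gradient correction appear in DANE [16] and HSDMPG [18]. Jin et al. [8] justify reuse by solving each subproblem accurately and then perturbing its solution. We use the same principle, implemented by randomized rounding in the manner of Saks and Zhou [15]. Coordinating samples through permanent random numbers comes from survey sampling [2].

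**Algorithms for matrix games.** Our inner solver adapts the sampling-from-the-difference estimator and the clipping analysis of Carmon et al. [4]. The ball-acceleration method of [3] improves running times for tall matrices but still draws order $\epsilon^{-2}$ rows. Karmarkar, O'Carroll and Sidford [9, 10] reduced the number of products to $\tilde O(\epsilon^{-2/3})$ with a deterministic method. Our outer loop, which regularizes toward centers at several time scales, follows the prox multi-point idea of [10]. The new step is to turn its movement bound into an envelope bound, and then into a bound on the number of distinct samples.

**Lower bounds.** Kornowski and Shamir [11] proved that linear separability requires $\tilde\Omega(\epsilon^{-2/3})$ products. Charging each sample as a product, this gives error only $\tilde\Omega((B+s)^{-3/2})$. Lower bounds for products in linear algebra appear in [1, 6, 17]. From [1, 17] we borrow the observation that the unexplored block of a Gaussian or Wishart matrix remains a matrix of the same kind. The new ingredient is that a long adaptive run of row and column queries makes no more progress than $O(1)$ products.

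## 3 Fixed-Minibatch Proximal Iteration

We first present FMP for zero-sum games, and then give the two changes needed for the margin problem.

**Definition 1 (Queries).** A batch query returns $Av$ or $A^\top u$ for a chosen vector. A sample query returns a chosen row or column of $A$. Answers may be stored.

Write $z=(x,y)\in\mathcal Z=\mathcal X\times\Delta_m$ and $N=m+n$, and define $Jz=(A^\top y,-Ax)$. The matrix $J$ is skew-symmetric, each of its columns costs one sample query, and
$$\operatorname{gap}(z)=\max_{u\in\mathcal Z}\langle Jz,z-u\rangle.$$

Let $\Phi$ be the sum of the negative entropy on each simplex block and $\frac12\|x\|_2^2$ on the ball block. Its Bregman divergence and mirror map are
$$V(u,z)=\Phi(u)-\Phi(z)-\langle\nabla\Phi(z),u-z\rangle,\qquad \Pi(\theta)=\arg\max_{z\in\mathcal Z}\{\langle\theta,z\rangle-\Phi(z)\}.$$
Thus $\Pi$ is the softmax on a simplex and the projection on the ball. Put $z_0=\Pi(0)$ and $\Gamma=1+\log(mn)$, so that $V(u,z_0)\le\Gamma$ for all $u\in\mathcal Z$. Throughout, $\ell=\log(2N/\epsilon)$.

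### 3.1 The FMP method for zero-sum games

#### 3.1.1 Algorithm

The method takes $T=2^K$ outer steps. At each level $j=0,\dots,K$, split $\{1,\dots,T\}$ into consecutive blocks of length $2^j$. Let $a_t^j$ be the average of the iterates in the level-$j$ block preceding the one that contains $t$. In the first block, let $a_t^j=z_0$. In particular $a_t^0=z_{t-1}$ and $a_t^K=z_0$. Set
$$\lambda=\alpha\sum_{j=0}^K2^{-j}\in[\alpha,2\alpha],\qquad \theta_t=\frac\alpha\lambda\sum_{j=0}^K2^{-j}\nabla\Phi(a_t^j).$$

Subproblem $t$ is the game regularized by $\lambda(\Phi(z)-\langle\theta_t,z\rangle)$. Its unique solution satisfies $z_t^*=\Pi(\theta_t-Jz_t^*/\lambda)$, or equivalently
$$\langle Jz_t^*+\lambda(\nabla\Phi(z_t^*)-\theta_t),\,u-z_t^*\rangle\ge0\qquad\text{for all }u\in\mathcal Z.\tag{2}$$

Write $\Lambda=(K+1)\Gamma+1$, and choose the least $K\ge0$ with $\alpha(\Lambda+1)\le\epsilon2^K$. The other parameters are
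$$\eta=\frac\lambda{600},\qquad L=\Big\lceil\frac2{\eta\lambda}\Big\rceil,\qquad \tau=\frac{\alpha^2}{8T\sqrt N},\qquad R=\Big\lceil\log_2\big(2\Lambda(30TN/\tau)^2\big)\Big\rceil.$$
For $\omega\in[0,\tau)$, let $\operatorname{rd}_\omega$ round each coordinate down to the grid $\omega+\tau\mathbb Z$.

> **Algorithm 1: FMP**
>
> **Initialization:** Draw independent uniform thresholds $U_{e,k,i}\in[0,1]$ for $1\le e\le R$, $0\le k<L$ and $1\le i\le N$. They are never redrawn.
>
> **For** $t=1,\dots,T$:
>
> - (S1) Form $\theta_t$ and set $w=z_{t-1}$.
> - (S2) For $e=1,\dots,R$, replace $w$ by $\operatorname{Epoch}(\theta_t,w,U_e)$.
> - (S3) Draw $\omega_t$ uniformly from $[0,\tau)$ and set $z_t=\Pi(\theta_t-\operatorname{rd}_{\omega_t}(Jw)/\lambda)$.
>
> **Output:** $\bar z=\frac1T\sum_{t=1}^Tz_t$.

> **Algorithm 2: Epoch$(\theta,w,U)$**
>
> Compute $Jw$ with two batch queries, and set $w_0=w$.
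>
> **For** $k=0,\dots,L-1$:
>
> - (S1) Put $v=w_k-w$, $\ q_i=(w_{k,i}+w_i)/2$ and $\hat v_i=v_i\mathbf 1\{U_{k,i}\le q_i\}/q_i$.
> - (S2) Compute $\zeta=J\hat v$, querying only those needed columns of $J$ that are not yet stored.
> - (S3) Set $w_{k+1}=\Pi\Big(\dfrac{\nabla\Phi(w_k)+\eta\lambda\theta-\eta(Jw+\zeta)}{1+\eta\lambda}\Big)$.
>
> **Output:** $w_L$.

The exact product $Jw$ supplies the first-order correction, and the minibatch estimates only the change $J(w_k-w)$. The rounding step erases the influence of the thresholds on $z_t$, which makes it safe to use them again.

#### 3.1.2 Convergence and complexity analysis

Our first result bounds the error and both query counts. It is proved in Appendix B.

**Theorem 1.** *Let $0<\epsilon\le\alpha\le1$. With probability at least $0.9$, Algorithm 1 returns an $\epsilon$-solution of the zero-sum game using $O(\alpha\ell^4/\epsilon)$ batch queries and $O(\ell^4/\alpha^2)$ sample queries.*

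The sample count depends on the number of outer steps only through logarithms. Two batch queries evaluate the gap, so $O(\log(1/\delta))$ independent runs, each stopped at its budget, raise the success probability to $1-\delta$.

### 3.2 Algorithm for the margin problem

On the ball, the coordinates of $x$ are not probabilities. We instead sample a feature according to its energy under the current distribution over examples.

At the start of an epoch with $w=(x_w,y_w)$, let $c_j=\sum_iy_{w,i}A_{ij}^2$. Draw $M=\lceil32\log(60nTR)\rceil$ fresh standard Gaussian vectors $g_l\in\mathbb R^m$, and spend $M$ batch queries on the estimates
$$\hat c_j=\frac2M\sum_{l=1}^M\big(A^\top(\sqrt{y_w}\circ g_l)\big)_j^2,$$
where $\circ$ is the entrywise product. Algorithm 2 changes in two places.

1. On the coordinates of $x$, use $q_j=\min\{1,\ v_j^2/4+\hat c_j\}$. If $q_j=0$, set $\hat v_j=0$.
2. In (S3), replace $\zeta$ by $\bar\zeta$, obtained by clipping each entry of its $y$-block to $[-1/(2\eta),1/(2\eta)]$.

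**Theorem 2.** *With these changes, the conclusion of Theorem 1 holds for the margin problem.*

The proof is also in Appendix B. In classification terms, $B$ products reduce the number of examples and features to be read from about $1/\epsilon^2$ to about $1/(B\epsilon)^2$, where $\epsilon$ is the margin.

## 4 Optimality of the Trade-off

The next theorem shows that this rate cannot be improved. All results in this section are proved in Appendix C.

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $B,s\ge0$ be integers and $Q=B+s+1$. For either problem, and for any randomized algorithm making at most $B$ batch queries and $s$ sample queries, there is an instance with $m,n=O(Q\log 2Q)$ on which, with probability at least $2/3$,*
$$\operatorname{gap}\ \ge\ \frac{c}{(B+1)\sqrt Q\,\log^{3/2}(2Q)}.$$

Combining the three theorems gives the full trade-off.

**Corollary 1.** *There is a constant $C$ such that both problems can be solved to error $\epsilon$ with probability $0.9$ whenever $B\ge C\ell^4$ and $B^2(B+s)\ge C\ell^{12}/\epsilon^2$. Conversely, doing so on all instances requires $(B+1)^2(B+s+1)=\tilde\Omega(\epsilon^{-2})$.*

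**Corollary 2.** *Suppose a sample query costs $1$ and a batch query costs $\rho\ge1$. The optimal worst-case cost of an $\epsilon$-solution is $\tilde\Theta(\min\{(\rho/\epsilon)^{2/3},\epsilon^{-2}\})$.*

The earlier methods in Table 1 cost $\min\{\rho\epsilon^{-2/3},\sqrt\rho/\epsilon,\epsilon^{-2}\}$. The improvement is polynomial for $\rho=\epsilon^{-a}$ with any $0<a<2$.

The same construction applies to ridge regression, where fixed minibatches were first used.

**Corollary 3.** *Consider $f(x)=\|Gx-b\|_2^2+\mu\|x\|_2^2$, with $b,\mu$ known and $G$ accessed as in Definition 1. For every algorithm with budgets $B$ and $s$, there is an instance with $\kappa:=\|G\|_F^2/\mu=\tilde O((B+1)^2Q)$ on which its output satisfies $f>2\min f$ with probability at least $2/3$.*

For $s\ge B$, the batch complexity $\tilde O(\sqrt{\kappa/s})$ of [8] therefore cannot be improved by any adaptive rule for choosing the minibatch.

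## 5 Conclusions

A minibatch can be kept fixed even when the sampling distribution is one of the variables being optimized. It suffices to fix the sampling thresholds and control the envelope of the trajectory. The resulting method, together with our lower bound, settles the batch-sample trade-off for zero-sum games and maximum-margin classification up to logarithmic factors. We have not optimized these factors or evaluated the method empirically.

---

# Appendix

Appendix A states three lemmas. Appendices B and C derive the main results from them, and Appendix D proves the lemmas.

## A Some Auxiliary Lemmas

Give each simplex block the $\ell_1$ norm and the ball block the $\ell_2$ norm, and let $\|z\|^2=\|x\|^2+\|y\|^2$, with dual norm $\|\cdot\|_*$. Let $\mathcal I$ be the set of simplex coordinates. Define $H(z)_i=\sqrt{z_i}$ for $i\in\mathcal I$ and $H(z)_i=z_i/\sqrt2$ otherwise, and put $h(u,z)=\|H(u)-H(z)\|_2$. We use the standard inequalities
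$$\tfrac12\|u-z\|^2\le V(u,z),\qquad h^2(u,z)\le V(u,z),\qquad\|Jz\|_*\le\|z\|,\qquad\|g\|_\infty\le\|g\|_*\le\sqrt N\|g\|_\infty.$$
The map $\Pi$ is $1$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$, the function $V(u,\cdot)$ is convex, and
$$\langle\nabla\Phi(a)-\nabla\Phi(z),z-u\rangle=V(u,a)-V(u,z)-V(z,a).\tag{3}$$
For $a,b\ge0$ we also have
$$a\le2b+2(\sqrt a-\sqrt b)^2.\tag{4}$$

The following facts about Gaussians are standard; see for example [12, 13].

- **(G1)** $\Pr(|\chi^2_\nu/\nu-1|>1/2)\le2e^{-\nu/32}$.
- **(G2)** If $X$ is an $a\times b$ standard Gaussian matrix with $b\ge a+2$, then $\mathbb E(XX^\top)^{-1}=I/(b-a-1)$. In particular $\mathbb E[1/\chi_\nu^2]=1/(\nu-2)$.
- **(G3)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. An $a\times a$ standard Gaussian matrix has expected operator norm at most $2\sqrt a$.
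- **(G4)** If $\vartheta$ is uniform on the unit sphere of $\mathbb R^a$ and $\|u\|_2\le1$, then $\Pr(|\langle\vartheta,u\rangle|>t)\le2e^{-at^2/2}$.

**Lemma 1 (One epoch).** *Fix $\theta$, and let $z^*$ solve (2) with $\theta$ in place of $\theta_t$. Fix $w\in\mathcal Z$ with positive simplex coordinates. In the margin problem, also fix $\hat c\ge c$. If the thresholds are independent and uniform, then*
$$\mathbb EV(z^*,w_k)\le V(z^*,w)\ \text{ for all }k,\qquad \mathbb EV(z^*,w_L)\le\tfrac12V(z^*,w).$$

The proof is in Appendix D.1.

**Lemma 2 (Outer loop and envelope).** *Suppose that for every $t$ we have $z_t=\Pi(\theta_t-g_t/\lambda)$ with $\|g_t-Jz_t^*\|_\infty\le\tau$. Then*
$$\operatorname{gap}(\bar z)\le\epsilon,\qquad\sum_tV(z_t^*,z_{t-1})\le\Lambda,\qquad\sum_{i\in\mathcal I}\max_tz^*_{t,i}\le W:=(K+2)(2+7\Lambda).$$

The proof is in Appendix D.2.

**Lemma 3 (Gaussian linear systems).** *There are constants $C_0$ and $c_0\in(0,1]$ with the following property. Let $Q=B+s+1$ and $d\ge C_0Q\log(2d)$. Let $G$ be a $d\times d$ standard Gaussian matrix and $b$ a fixed unit vector. Suppose an algorithm makes at most $B$ batch queries and $s$ sample queries to $G$, and outputs $\hat x$. Then with probability at least $0.9$,*
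$$\|aG\hat x-tb\|_2\ge\frac{c_0|t|}{\sqrt{B+1}}\qquad\text{for all }a,t\in\mathbb R.$$

The proof is in Appendix D.3.

## B Proofs for the Results in Section 3

We prove Theorems 1 and 2 together, in three steps. We first define a reference run whose outer iterates do not depend on the thresholds. We then show that the algorithm agrees with it, and finally count its queries.

**Step 1. Define the reference run.**

Generate the outer iterates by
$$z_t=\Pi(\theta_t-\operatorname{rd}_{\omega_t}(Jz_t^*)/\lambda),$$
using the exact solution $z_t^*$. Then $\theta_t$, $z_{t-1}$ and $z_t^*$ are functions of $\omega_1,\dots,\omega_{t-1}$ alone, and Lemma 2 applies for every value of the shifts.

For each $t$, also execute step (S2) of Algorithm 1 on these inputs with the shared thresholds, and call its result $\tilde z_t$. In the margin problem, replace each $\hat c_j$ by the nearest point of $[c_j,3c_j]$.

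The input to epoch $e$ depends only on the shifts, the Gaussian probes and the thresholds of earlier epochs. So Lemma 1 applies to each epoch. Write $w_k^{t,e}$ for the inner iterates and $d_t=V(z_t^*,z_{t-1})$. Conditionally on the shifts,
$$\mathbb EV(z_t^*,w_k^{t,e})\le d_t,\qquad\mathbb EV(z_t^*,\tilde z_t)\le2^{-R}d_t,\qquad\sum_td_t\le\Lambda.\tag{5}$$

**Step 2. Couple the algorithm to the reference run.**

Use the same thresholds, shifts and probes in both runs. By induction on $t$, they coincide provided that, in the reference run,

- (i) no $\hat c_j$ has to be changed, and
- (ii) $\operatorname{rd}_{\omega_t}(J\tilde z_t)=\operatorname{rd}_{\omega_t}(Jz_t^*)$ for all $t$.

Given the input to an epoch, $\hat c_j$ is distributed as $2c_j\chi_M^2/M$. By (G1), condition (i) fails with probability at most $2nTRe^{-M/32}\le1/30$.

The shift $\omega_t$ is independent of $(\tilde z_t,z_t^*)$, and two numbers $a,b$ are rounded differently with probability at most $|a-b|/\tau$. By (5) and Jensen's inequality, condition (ii) fails with probability at most
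$$\sum_t\frac N\tau\,\mathbb E\|J(\tilde z_t-z_t^*)\|_\infty\le\frac{TN}\tau\sqrt{2^{1-R}\Lambda}\le\frac1{30}.$$

**Step 3. Count the queries of the reference run.**

Fix a slot $(e,k)$, and let $q^t$ be its probability vector at outer step $t$. The slot uses coordinate $i$ at some step only if $U_{e,k,i}\le\max_tq_i^t$. In the reference run, *all* of $q^1,\dots,q^T$ are determined by the shifts, the probes and the thresholds of earlier slots. They are therefore independent of $U_{e,k}$. The expected number of distinct coordinates used by the slot is thus at most $\mathbb E\sum_i\max_tq_i^t$.

Let $u^t$ denote either $w_k^{t,e}$ or $w_0^{t,e}$. By (4), (5) and Lemma 2,
$$\mathbb E\sum_{i\in\mathcal I}\max_tu_i^t\le2W+2\sum_t\mathbb Eh^2(z_t^*,u^t)\le2W+2\Lambda.\tag{6}$$
So the simplex coordinates contribute at most $2W+2\Lambda$.

On the ball, the terms $v_j^2/4$ contribute at most $\frac12\sum_t\mathbb Eh^2(w_k^{t,e},w_0^{t,e})\le2\Lambda$. For the terms $\hat c_j$, let $y^t$ be the $y$-block of $w_0^{t,e}$. Since rows have norm at most one,
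$$\sum_j\max_t\hat c_j^{\,t}\le3\sum_{i,j}A_{ij}^2\max_ty_i^t\le3\sum_i\max_ty_i^t.$$
By (6), this has expectation at most $6W+6\Lambda$.

Summing over slots, the expected number of sample queries is at most $RL(8W+10\Lambda)$. By Markov's inequality, it exceeds $30$ times this value with probability at most $1/30$.

We have $K,R,M=O(\ell)$, $\Lambda=O(\ell^2)$, $W=O(\ell^3)$, $L=O(\alpha^{-2})$ and $T=O(\alpha\ell^2/\epsilon)$. So the sample count is $O(\ell^4/\alpha^2)$, and the batch count is at most $T(R(M+2)+2)=O(\alpha\ell^4/\epsilon)$. Lemma 2 gives $\operatorname{gap}(\bar z)\le\epsilon$. The three failure probabilities sum to $0.1$. ∎

## C Proofs for the Results in Section 4

### C.1 Proof of Theorem 3

We show that a Gaussian system has a short approximate solution that the algorithm cannot match. We then embed the system in each of the two problems.

**Step 1. Construct a good solution.**

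Let $d=\lceil CQ\log(2Q)\rceil$ for a large constant $C$. Let $G$ be $d\times d$ standard Gaussian and $b=\mathbf 1/\sqrt d$. Define
$$d'=\Big\lfloor\frac{c_0^2d}{3840(B+1)\log d}\Big\rfloor,\quad\delta=\frac{d'}d,\quad\mu=\delta^2d,\quad\beta=\sqrt{\frac\delta{60}},\quad\gamma=\frac{c_0\beta}{\sqrt{(B+1)d}}.$$
For large $C$, Lemma 3 applies, $2\le d'<d$, and $\gamma=\Omega\big(1/((B+1)\sqrt{d\log d})\big)$.

Let $x_\mu$ minimize $f(x)=\|Gx-b\|_2^2+\mu\|x\|_2^2$, so that $f(x_\mu)=\mu\, b^\top(GG^\top+\mu I)^{-1}b$. Let $G'$ be $G$ with $d'$ rows deleted. Rotation invariance, eigenvalue interlacing and (G2) give
$$\mathbb Ef(x_\mu)=\frac1d\,\mathbb E\operatorname{tr}\mu(GG^\top+\mu I)^{-1}\le\frac{d'+\mu\,\mathbb E\operatorname{tr}(G'G'^\top)^{-1}}d\le\frac1d\Big(d'+\frac{d'^2}{d'-1}\Big)\le3\delta.$$
Hence $f(x_\mu)\le60\delta$ with probability at least $0.95$.

The law of the residual $r=b-Gx_\mu$ is invariant under rotations that fix $b$. By (G4), (G1) and the Gaussian tail bound, the following hold together with probability at least $0.95$:
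$$\|r\|_\infty\le4\|r\|_2\sqrt{\frac{\log d}d},\qquad\max_{i,j}|G_{ij}|\le3\sqrt{\log d},\qquad\max_i\|G_{i,:}\|_2^2\le2d.$$
On these events, $x^\circ=\beta x_\mu$ satisfies
$$\|x^\circ\|_2\le\frac1{\sqrt d},\qquad\|Gx^\circ-\beta b\|_\infty\le4\beta\sqrt{\frac{60\delta\log d}d}\le\frac\gamma2.\tag{7}$$

On the other hand, by Lemma 3, a vector $\hat x$ computed within the budgets satisfies, with probability at least $0.9$,
$$\|aG\hat x-t\beta b\|_\infty\ge|t|\gamma\qquad\text{for all }a,t.\tag{8}$$

**Step 2. Embed the system in a zero-sum game.**

Index rows and columns by $\{\pm1\}\times\{1,\dots,d\}$, and set
$$A_{(\sigma,i),(\sigma',j)}=\frac{\sigma(\sigma'G_{ij}-\beta b_i)}{4\sqrt{\log d}}.$$
On the events above, all entries lie in $[-1,1]$. Each query to $A$ is simulated by one query of the same type to $G$. For $x=(x^+,x^-)\in\Delta_{2d}$,
$$\max_yy^\top Ax=\frac{\|G(x^+-x^-)-\beta b\|_\infty}{4\sqrt{\log d}}.$$
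The difference $x^+-x^-$ ranges over the unit $\ell_1$ ball, which contains $x^\circ$. The gap is at least the primal suboptimality. So (7) and (8) give $\operatorname{gap}\ge\gamma/(8\sqrt{\log d})$.

**Step 3. Embed the system in a margin problem.**

Use variables $(x,t)\in\mathbb R^{d+1}$ and the $2d$ rows
$$\tfrac12\big(\sigma G_{i,:}/\sqrt d,\ -\sigma\beta b_i-\gamma\big),\qquad\sigma=\pm1.$$
On the events above these rows have norm at most one. Each query is again simulated by at most one query of the same type to $G$. The primal objective is
$$\tfrac12\big(\|Gx/\sqrt d-t\beta b\|_\infty-\gamma t\big).$$
By (8), it is nonnegative at the algorithm's output. By (7), it is at most $-\gamma/(4\sqrt2)$ at the feasible point $(\sqrt d\,x^\circ,1)/\sqrt2$.

In both cases, with probability at least $0.8$ over $G$ and the algorithm, the instance is valid and the gap is $\Omega(\gamma/\sqrt{\log d})$. By averaging, some fixed valid instance has this gap with probability at least $0.8$. Substituting the value of $d$ gives the stated bound. ∎

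### C.2 Proofs of Corollaries 1–3

**Corollary 1.** Take $\alpha=\min\{1,c'B\epsilon/\ell^4\}$, with $c'$ small enough that FMP uses at most $B/2$ batch queries. For large $C$ we have $\alpha\ge\epsilon$, and the sample bound of Theorems 1 and 2 is at most $(B+s)/2$. Sample queries beyond the budget $s$ are made as products with coordinate vectors. The converse is a rearrangement of Theorem 3. ∎

**Corollary 2.** If $\rho\le\epsilon^{-2}$, run FMP with $\alpha=(\epsilon/\rho)^{1/3}\in[\epsilon,1]$. Otherwise use the methods of [5, 7], which make $\tilde O(\epsilon^{-2})$ sample queries and no batch queries.

Conversely, an algorithm of cost at most $X$ has $B\le X/\rho$ and $s\le X$. Corollary 1 gives $(X/\rho+1)^2(2X+1)=\tilde\Omega(\epsilon^{-2})$. The cases $X\ge\rho$ and $X<\rho$ give the two terms of the minimum. ∎

**Corollary 3.** Use $f$ from Step 1 of Appendix C.1. On the same events, $\min f\le60\delta\le c_0^2/(64(B+1))$, whereas Lemma 3 gives $f(\hat x)\ge c_0^2/(B+1)$. Moreover $\kappa\le2d/\delta^2=\tilde O((B+1)^2Q)$. ∎

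## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Write $V_k=V(z^*,w_k)$ and $S=V_k+V_0$, so that $h^2(w_k,w)\le2S$. In the zero-sum game, put $\bar\zeta=\zeta$. Expectations in Steps 1–3 are conditional on $w_k$.

**Step 1. Derive a one-step inequality.**

Let $\xi=J(w-z^*)+\bar\zeta$. The optimality condition for $w_{k+1}$ gives
$$\big\langle\eta(Jw+\bar\zeta)+\eta\lambda(\nabla\Phi(w_{k+1})-\theta)+\nabla\Phi(w_{k+1})-\nabla\Phi(w_k),\ z^*-w_{k+1}\big\rangle\ge0.$$
Add $\eta$ times (2) at $u=w_{k+1}$. Then use (3) and $\langle\nabla\Phi(w_{k+1})-\nabla\Phi(z^*),w_{k+1}-z^*\rangle\ge V_{k+1}$. This yields
$$(1+\eta\lambda)V_{k+1}\le V_k-\eta\langle\xi,w_k-z^*\rangle+\big[\eta\langle\xi,w_k-w_{k+1}\rangle-V(w_{k+1},w_k)\big].\tag{9}$$
Without clipping, $\mathbb E\xi=J(w_k-z^*)$, so the middle term has mean zero by skew-symmetry. It remains to bound the bracket, which splits over the two blocks, and the bias caused by clipping.

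**Step 2. Bound an unclipped block.**

Such a block of $\zeta$ is computed from a simplex block $\hat v'$ of $\hat v$, and its dual norm is at most $\|\hat v'\|_1$. On that simplex block, $\sum_iq_i=1$ and $v_i^2/q_i\le4(\sqrt{w_{k,i}}-\sqrt{w_i})^2$. Independence and Cauchy–Schwarz give
$$\mathbb E\|\hat v'\|_1^2\le\Big(\sum_i|v_i|\Big)^2+\sum_i\frac{v_i^2}{q_i}\le2\sum_i\frac{v_i^2}{q_i}\le16S.$$
By strong convexity, this block's share of the bracket is at most $\eta^2/2$ times the squared dual norm of its block of $\xi$. Its mean is therefore at most $\eta^2(\|w-z^*\|^2+16S)\le18\eta^2S$.

**Step 3. Bound the clipped block in the margin problem.**

Let $v^x$ be the $x$-block of $v$, and put $\sigma_i=\sum_jA_{ij}^2v_j^2/q_j$. Since $q_j\ge v_j^2/4$, we have $\sigma_i\le4$. Since $q_j\ge c_j$, we have $\sum_iy_{w,i}\sigma_i\le\|v^x\|_2^2$. On the $y$-block, $\mathbb E\zeta_i^2\le\|v^x\|_2^2+\sigma_i$. By (4), every $y\in\Delta_m$ thus satisfies
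$$\Psi(y):=\sum_iy_i\,\mathbb E\zeta_i^2\le3\|v^x\|_2^2+8\|\sqrt y-\sqrt{y_w}\|_2^2.$$
For the $y$-blocks $y_k$ of $w_k$ and $y^*$ of $z^*$, this gives $\Psi(y_k)\le16S$ and $\Psi(y^*)\le20S$.

Clipping changes $\zeta_i$ by at most $\eta\zeta_i^2/2$. So the mean of the middle term in (9) is at most
$$\tfrac{\eta^2}2\big(\Psi(y_k)+\Psi(y^*)\big)\le18\eta^2S.$$

On the $y$-block we have $|\eta\xi_i|\le2\eta+\frac12\le1$. By the variational formula for relative entropy, and $e^{-a}\le1-a+a^2$ for $|a|\le1$, this block's share of the bracket is at most
$$\eta\sum_iy_{k,i}\xi_i+\log\sum_iy_{k,i}e^{-\eta\xi_i}\le\eta^2\sum_iy_{k,i}\xi_i^2.$$
Its mean is at most $\eta^2(4V_0+2\Psi(y_k))\le36\eta^2S$.

**Step 4. Solve the recursion.**

In both problems the error terms total at most $72\eta^2S\le\eta\lambda S/8$. Taking full expectations,
$$(1+\eta\lambda)\,\mathbb EV_{k+1}\le\Big(1+\frac{\eta\lambda}8\Big)\mathbb EV_k+\frac{\eta\lambda}8V_0.$$
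Hence $\mathbb EV_k\le(\frac17+\frac67\varrho^k)V_0$, where $\varrho=\frac{1+\eta\lambda/8}{1+\eta\lambda}\le1-\frac{\eta\lambda}2$. Since $\varrho^L\le e^{-1}$, both claims follow. ∎

### D.2 Proof of Lemma 2

**Step 1. Bound the gap and the movement.**

The arguments of $\Pi$ defining $z_t$ and $z_t^*$ differ by at most $\sqrt N\tau/\lambda\le\alpha/(8T)$ in dual norm. Hence $\|z_t-z_t^*\|\le\alpha/(8T)$. On a simplex block, the logarithms of the coordinates differ by at most $2\tau/\lambda$. On the ball, $\frac12\|u-\cdot\|_2^2$ is $2$-Lipschitz. Therefore
$$V(u,z_t)\le V(u,z_t^*)+\frac1{2T}\qquad\text{for all }u\in\mathcal Z.\tag{10}$$

By (2) and (3),
$$\langle Jz_t^*,z_t^*-u\rangle\le\alpha\sum_{j=0}^K2^{-j}\big[V(u,a_t^j)-V(u,z_t^*)-V(z_t^*,a_t^j)\big].$$
Consider a level-$j$ block $I$ with center $a$. The next center $a'$ is the average of $z_t$ over $I$, so convexity gives
$$2^{-j}\sum_{t\in I}\big[V(u,a)-V(u,z_t)\big]\le V(u,a)-V(u,a').$$
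At each level these terms telescope to at most $\Gamma$. The errors from (10) total at most $1$. With $D=\sum_{t,j}2^{-j}V(z_t^*,a_t^j)$, we obtain
$$\sum_t\langle Jz_t^*,z_t^*-u\rangle+\alpha D\le\alpha\Lambda.\tag{11}$$

Since $\langle Jz,z\rangle=0$, inequality (11) says that the average of the $z_t^*$ has gap at most $\alpha\Lambda/T$. The gap is $\sqrt2$-Lipschitz, so $\operatorname{gap}(\bar z)\le\alpha(\Lambda+1)/T\le\epsilon$.

Now let $u$ be an equilibrium of (1). Then $\langle Jz,z-u\rangle=\langle Ju,z-u\rangle\ge0$ for all $z\in\mathcal Z$, so (11) gives $D\le\Lambda$. The terms with $j=0$ give the second claim.

**Step 2. Bound the envelope.**

We use dyadic chaining, as in the Rademacher–Menshov inequality. Write $H(z_t^*)$ as a sum of $K+2$ terms:
$$H(z_t^*)=H(z_0)+\sum_{j=0}^{K-1}\big[H(a_t^j)-H(a_t^{j+1})\big]+\big[H(z_t^*)-H(a_t^0)\big].$$
Apply Cauchy–Schwarz in each coordinate. The $j$-th difference is constant on level-$j$ blocks, so the maximum of its square over $t$ is at most $2^{-j}$ times the sum of its squares over $t$. Since $\|H(z_0)\|_2^2\le2$,
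$$\sum_i\max_tH(z_t^*)_i^2\le(K+2)\Big[2+\sum_{j<K}2^{-j}\sum_th^2(a_t^j,a_t^{j+1})+\sum_th^2(z_t^*,a_t^0)\Big].$$
We have $h^2(a_t^j,a_t^{j+1})\le2V(z_t^*,a_t^j)+2V(z_t^*,a_t^{j+1})$. So the double sum is at most $6D$, and the last sum is at most $D$. As $D\le\Lambda$, the third claim follows. ∎

### D.3 Proof of Lemma 3

We construct a short vector $y$ with $\langle y,b\rangle=1$ and $\langle y,G\hat x\rangle=0$. All vector norms in this proof are Euclidean.

By conditioning on its seed, we may assume that the algorithm is deterministic. Append $G\hat x$ as a final batch query, so that there are at most $Q$ queries. For large $C_0$ we have $Q\le d/256$.

**Step 1. Expose the matrix one query at a time.**

We maintain subspaces $\mathcal L_j,\mathcal R_j$ with the following property. Put $G_j=P_{\mathcal L_j}GP_{\mathcal R_j}$, where $P$ denotes orthogonal projection. Then $G-G_j$ has been revealed, and $G_j$ is conditionally a standard Gaussian map from $\mathcal R_j$ to $\mathcal L_j$.

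Initially reveal $G^\top b$, and set $\mathcal L_0=b^\perp$ and $\mathcal R_0=\mathbb R^d$. A query $Gx$ with $x$ orthogonal to the current $\mathcal R$, or $G^\top u$ with $u$ orthogonal to the current $\mathcal L$, is answered from what has been revealed.

Any other query triggers a step $j$. It removes a unit vector $u_j$ from $\mathcal L_{j-1}$ and a unit vector $v_j$ from $\mathcal R_{j-1}$. Thus $\dim\mathcal L_j=d-j-1$ and $\dim\mathcal R_j=d-j$. By rotation invariance, the steps can be generated from independent standard Gaussian vectors $f_j,g_j\in\mathbb R^d$ as follows, with scalars $\chi_j>0$.

- *Right step*, for a query $Gx$. Let $v_j$ be the direction of $P_{\mathcal R_{j-1}}x$. Reveal
$$G_{j-1}v_j=P_{\mathcal L_{j-1}}f_j=:\chi_ju_j,\qquad\text{and then}\qquad G_{j-1}^\top u_j=\chi_jv_j+P_{\mathcal R_j}g_j.$$
- *Left step*, for a query $G^\top u$. Let $u_j$ be the direction of $P_{\mathcal L_{j-1}}u$. Reveal
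$$G_{j-1}^\top u_j=P_{\mathcal R_{j-1}}f_j=:\chi_jv_j,\qquad\text{and then}\qquad G_{j-1}v_j=\chi_ju_j+P_{\mathcal L_j}g_j.$$

Each step answers the query and leaves $G_j$ standard Gaussian. Given the past, $\chi_j^2$ is chi-squared with $d-j$ degrees of freedom at a right step and $d-j+1$ at a left step. The direction produced by $f_j$ is uniform and independent of $\chi_j$.

Write $\mathbb E_{j-1}$ for expectation given the first $j-1$ steps. All processes below are frozen after the last step.

**Step 2. Construct the certificate.**

We maintain vectors $y_j$ and $p_j=G^\top y_j$, and a matrix $F_j=F_jP_{\mathcal L_j}$ with range in $\operatorname{span}(u_1,\dots,u_j)$, such that
$$\langle y_j,b\rangle=1,\qquad p_j\in\mathcal R_j,\qquad G^\top(u-F_ju)=G_j^\top u\quad\text{for all }u\in\mathcal L_j.\tag{12}$$
Start with $y_0=b$ and $F_0=0$. At step $j$, put
$$a_j=\langle p_{j-1},v_j\rangle,\qquad\tilde u_j=u_j-F_{j-1}u_j,\qquad y_j=y_{j-1}-\frac{a_j}{\chi_j}\tilde u_j.$$
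Then $\tilde u_j\perp b$ and $G^\top\tilde u_j=G_{j-1}^\top u_j$. This gives the following formulas for $p_j$, next to which we define $F_j$:
$$\begin{aligned}
\text{right step:}\quad&p_j=P_{\mathcal R_j}\Big(p_{j-1}-\frac{a_j}{\chi_j}g_j\Big),&&F_j=F_{j-1}P_{\mathcal L_j};\\
\text{left step:}\quad&p_j=P_{\mathcal R_j}p_{j-1},&&F_j=\Big(F_{j-1}+\frac{\tilde u_jg_j^\top}{\chi_j}\Big)P_{\mathcal L_j}.
\end{aligned}\tag{13}$$
For $u\in\mathcal L_j$, the difference $G_{j-1}^\top u-G_j^\top u$ is zero at a right step. At a left step it is $\langle g_j,u\rangle v_j=\langle g_j,u\rangle G^\top\tilde u_j/\chi_j$. So (12) is preserved.

After the final query, $\hat x$ is orthogonal to the final $\mathcal R$. The final vector $y$ therefore satisfies $\langle y,G\hat x\rangle=0$, and
$$\|aG\hat x-tb\|\ge|t|/\|y\|\qquad\text{for all }a,t.\tag{14}$$

**Step 3. Bound $p_j$ and $F_j$.**

A left step does not increase $\|p_j\|$. At a right step, (13) and (G2) give
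$$\mathbb E_{j-1}\|p_j\|^2=\|p_{j-1}\|^2-a_j^2+a_j^2\,\frac{d-j}{d-j-2}\le\Big(1+\frac3d\Big)\|p_{j-1}\|^2.$$

A right step does not increase $\|F_j\|_F$. At a left step $\|\tilde u_j\|^2=1+\|F_{j-1}u_j\|^2$, so
$$\mathbb E_{j-1}\|F_j\|_F^2=\|F_{j-1}\|_F^2-\|F_{j-1}u_j\|^2+\|\tilde u_j\|^2\,\frac{d-j-1}{d-j-1}=\|F_{j-1}\|_F^2+1.$$

Thus $(1+3/d)^{-j}\|p_j\|^2$ and $\|F_j\|_F^2+Q-j$ are nonnegative supermartingales, with initial means $d$ and $Q$. By the maximal inequality, with probability at least $0.98$,
$$\|p_j\|^2\le200d\quad\text{and}\quad\|F_j\|_F^2\le100Q\qquad\text{for all }j.\tag{15}$$

**Step 4. Control a run of sample queries.**

Start a new *run* at every batch query. There are at most $B+2$ runs. Each consists of at most one batch query followed by sample queries. For each run, define two strictly lower triangular matrices:

- $Z^{\mathrm r}$, with entries $\langle v_j,g_l\rangle$ for right steps $l<j$ of the run;
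- $Z^{\mathrm l}$, with entries $\langle u_j,g_l\rangle$ for left steps $l<j$ of the run.

We claim that with probability at least $0.99$, for all steps and all runs,
$$\chi_j\ge\sqrt d/2,\qquad\|Z^{\mathrm r}\|_{\mathrm{op}}\le\sqrt d/4,\qquad\|Z^{\mathrm l}\|_{\mathrm{op}}\le\sqrt d/4.\tag{16}$$

By (G1), the first condition fails with probability at most $2Qe^{-d/64}$.

For the other two, condition on the history at the start of a run, which determines its batch query. The later vectors $f_j,g_j$ are still independent standard Gaussians. There are at most $(2d+1)^s$ possible lists of sample queries for the run. Fix one list, and apply the rules of Step 1 to it.

The resulting vectors $u_j,v_j$ depend on the $f$'s but not on the $g$'s, and each family is orthonormal. Given the $f$'s, each of $Z^{\mathrm r},Z^{\mathrm l}$ is therefore the strictly lower triangular part of a standard Gaussian matrix of order at most $Q$. By Jensen's inequality and (G3), its expected norm is at most $2\sqrt Q\le\sqrt d/8$. By (G3) again, its norm exceeds $\sqrt d/4$ with probability at most $e^{-d/128}$.

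A union bound over runs and lists gives failure probability at most $2(B+2)(2d+1)^se^{-d/128}$. This covers the adaptively chosen lists, and proves (16) for large $C_0$.

Now assume (16), and consider a run that starts after step $\sigma$. Unrolling (13) gives
$$\begin{aligned}
a_j&=\langle p_\sigma,v_j\rangle-\sum_lZ^{\mathrm r}_{jl}\,\frac{a_l}{\chi_l}&&\text{at right steps},\\
\tilde u_j&=u_j-F_\sigma u_j-\sum_lZ^{\mathrm l}_{jl}\,\frac{\tilde u_l}{\chi_l}&&\text{at left steps}.
\end{aligned}$$
By (16), both matrices $(Z_{jl}/\chi_l)$ have operator norm at most $1/2$. Bessel's inequality then gives, within the run,
$$\sum_{\text{right}}a_j^2\le4\|p_\sigma\|^2,\qquad\sum_{\text{left}}\|\tilde u_j\|^2\le4\big(Q+\|F_\sigma\|_F^2\big).\tag{17}$$

**Step 5. Bound the certificate.**

The increment $y_j-y_{j-1}$ has conditional mean zero, since it is linear in the uniform direction $u_j$ at a right step and in $v_j$ at a left step. Its conditional second moment is
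$$\begin{aligned}
&\frac{a_j^2}{d-j-2}\Big(1+\frac{\|F_{j-1}\|_F^2}{d-j}\Big)&&\text{at a right step},\\
&\frac{\|p_{j-1}\|^2}{d-j+1}\cdot\frac{\|\tilde u_j\|^2}{d-j-1}&&\text{at a left step}.
\end{aligned}$$
On the events (15) and (16), inequality (17) bounds the sum of these moments over any one run by an absolute constant. Their total is thus at most $C_1(B+1)$ for a constant $C_1$.

Stop the martingale just before this predictable sum would exceed $C_1(B+1)$. The stopped vector has $\mathbb E\|y-b\|^2\le C_1(B+1)$, and no stopping occurs on (15) and (16). By Markov's inequality, with overall probability at least $0.96$,
$$\|y\|^2=1+\|y-b\|^2\le1+100C_1(B+1).$$
Together with (14), this proves the lemma with $c_0=(1+100C_1)^{-1/2}$. ∎
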